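# Transelliptical Component Analysis beyond the Root-n Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Transelliptical component analysis (TCA) estimates a latent correlation matrix and its leading eigenvector at the rate $n^{-1/2}$, whatever the marginal transformations and the generating variable. We ask whether this rate is optimal for the irregular generating variables that the model admits. We study latent distributions of Pearson type II, whose density behaves like $(\text{distance})^{\beta-1}$ at the boundary of an ellipsoid, and the constant generating variable, which corresponds to $\beta=0$. Let the dimension $d\ge3$ be fixed, let $0\le\beta<2$ be known, and suppose that no variable is uncorrelated with all the others. We prove that with unknown marginal transformations the minimax rate is
$$n^{-(6-\beta)/(4+2\beta)}$$
up to logarithmic factors. For the uniform distribution on a solid ellipsoid this is $n^{-5/6}$, whereas Kendall's tau gives $n^{-1/2}$ and known transformations give $n^{-1}$. Thus TCA can lose a power of $n$, and not knowing the transformations costs a further power of $n$ that no estimator recovers.

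## 1 Introduction

Let $x_1,\dots,x_n$ be independent observations of a transelliptical vector $X\in\mathbb R^d$. This means that, for unknown increasing functions $f_1,\dots,f_d$, the vector $f(X)=(f_1(X_1),\dots,f_d(X_d))^T$ is elliptical with correlation matrix $\Sigma$ and generating variable $\xi$. The TCA of Han and Liu [4] estimates $\Sigma$ by a sine transform of Kendall's tau and then estimates its leading eigenvector $\theta_1$. Its guarantee needs no regularity of $\xi$. The examples in [4] include the Pearson type II distributions and the constant $\xi=1$.

Later work sharpened the dependence on dimension and sparsity [5, 16, 10, 1], with the dependence on $n$ remaining $n^{-1/2}$. For Gaussian copulas that rate is optimal, and unknown margins cost at most a constant factor [8, 6, 15]. With known margins, however, a parameter that moves the boundary of the support can often be estimated faster [7]. A transelliptical boundary is seen only through the unknown $f_j$, and the empirical distribution functions locate it only to within $n^{-1/2}$. How much of the faster rate survives?

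In this paper we answer this question for the Pearson type II family with boundary exponent $\beta$. Up to logarithms, the rates for $\Sigma$ are as follows.

| Latent distribution | Kendall's tau | Minimax, $f$ unknown | Attainable, $f$ known |
|---|---|---|---|
| $\xi=1$ ($\beta=0$) | $n^{-1/2}$ | $n^{-3/2}$ | exact recovery |
| uniform on a solid ellipsoid ($\beta=1$) | $n^{-1/2}$ | $n^{-5/6}$ | $n^{-1}$ |
| $0<\beta<2$ | $n^{-1/2}$ | $n^{-(6-\beta)/(4+2\beta)}$ | $n^{-1/\beta}$ |

To our knowledge, no rate faster than $n^{-1/2}$ was known for these distributions with unknown $f$.

Firstly, we show that the boundary determines both $\Sigma$ and $f$ to first order, through a stable inversion formula. Secondly, we construct a rank statistic that cancels the contribution of the interior of the support. Iterating it gives an estimator, called *boundary TCA*, that attains the new rate. It also estimates the $f_j$ faster than the empirical distribution functions do. Thirdly, we prove a lower bound with the same exponent for all estimators.

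The closest precedent is the estimation of integral functionals of a support boundary [9, 3, 14], from which we borrow the plan of localizing the boundary and then correcting without bias. Formally inserting Hölder exponent $1/2$ and Hölder radius $n^{-1/2}$ into the rate of Reiß and Selk [14] gives $n^{-5/6}$. In those problems the coordinates are observed. Here they are unknown, and neither of our bounds follows from that work.

## 2 Background

Throughout, $d\ge3$ and $\beta$ are fixed and $n$ is large. Let $\mathcal R_d^+$ be the set of positive definite correlation matrices and $\mathcal D$ the space of symmetric matrices with zero diagonal. We write $\|\cdot\|$ for the spectral norm, $e_j$ for the coordinate vectors, and $E_{jk}=e_je_k^T+e_ke_j^T$. The eigenvalues of $\Sigma$ are $\lambda_1\ge\lambda_2\ge\cdots$. Constants do not depend on $n$ or $f$ and are locally uniform in $\Sigma$. Smooth means $C^\infty$.

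### 2.1 Transelliptical Distributions of Pearson Type II

**Definition 2.1.** Let $1-\xi^2\sim\mathrm{Beta}(\beta,d/2)$ if $\beta>0$, and let $\xi=1$ if $\beta=0$. Let $U$ be uniform on the unit sphere and independent of $\xi$. For $\Sigma\in\mathcal R_d^+$ and increasing homeomorphisms $f_j$ of $\mathbb R$, we write $X\sim\mathbb P_{\Sigma,f}$ if $Z=f(X)$ is distributed as $\xi\Sigma^{1/2}U$. Variable $j$ is *isolated* if $\Sigma_{jk}=0$ for all $k\neq j$.

Put
$$\nu(z)=\Sigma^{-1}z,\qquad t(z)=1-z^T\Sigma^{-1}z,\qquad \mathcal S=\{z:t(z)=0\},$$
and let $\sigma$ be the law of $\Sigma^{1/2}U$ on $\mathcal S$. For $\beta>0$ the density of $Z$ is proportional to $t^{\beta-1}$ on $\{t>0\}$. For every $\beta\ge 0$, the $Z_j$ have a common distribution function $H$, with $H'(u)\propto(1-u^2)^{\beta+(d-3)/2}$ on $(-1,1)$; see [2].

Call $z$ *regular* if all coordinates of $\nu(z)$ are nonzero. The map $z\mapsto z_j$ is a submersion on $\mathcal S\cap(-1,1)^d$. Since $d\ge3$, the map $z\mapsto(z_j,z_k)$, $j\ne k$, is a submersion at regular points of $\mathcal S$. This gives the following fact.

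**(F)** If $g(\Sigma,z)$ is smooth and compactly supported in $(-1,1)^d$, the image of $g\,d\sigma$ under $z_j$ has a smooth density. If the support consists of regular points, so does its image under $(z_j,z_k)$. These densities are jointly smooth with $\Sigma$.

For any integrable $g$, we denote by $[g]_j$ the density of the image of $g\,d\sigma$ under $z_j$.

For $0\le\beta<2$ we use the scales
$$\epsilon=n^{-2/(2+\beta)},\qquad N=n\epsilon^\beta,\qquad r_n=n^{-(6-\beta)/(4+2\beta)}.$$
About $N$ observations lie within $\epsilon$ of $\mathcal S$. Direct calculation gives
$$\epsilon=(nN)^{-1/2}\le N^{-1},\qquad r_n=\epsilon N^{-1/2},\qquad r_n^{-2}=nN^2=n\epsilon^{\beta-2}.\tag{2.1}$$

### 2.2 Two Benchmarks for Latent Correlation Matrix Estimation

Let $\widehat R=[\sin(\frac\pi2\widehat\tau_{jk})]$ be the Kendall's tau correlation matrix of [4].

**Proposition 2.1.** *(i) Every off-diagonal entry of $\sqrt n(\widehat R-\Sigma)$ has a nondegenerate normal limit. If $\beta>0$, so does every nonzero linear combination of the entries above the diagonal.*

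*(ii) Suppose $f$ is known, and let $\Sigma'\in\mathcal R_d^+$ satisfy $f(x_i)^T\Sigma'^{-1}f(x_i)\le1$ for all $i$. If $\beta>0$, then $\|\Sigma'-\Sigma\|=O_P(n^{-1/\beta})$. If $\beta=0$, then $\mathbb P(\Sigma'=\Sigma)\to1$.*

*Proof.* (i) Up to constants, the Hájek projection of $\widehat\tau_{jk}$ is $2\mathbb P(Z_j\le z_j,Z_k\le z_k)-H(z_j)-H(z_k)$. Its mixed derivative is twice the density of $(Z_j,Z_k)$, which is positive near the origin. So it is not almost surely constant. If $\beta>0$, then $Z$ has a positive density near the origin, and $\partial_j\partial_k$ isolates one term of any linear combination.

(ii) Let $D=\Sigma'-\Sigma$. At each sample point, Cauchy–Schwarz gives $(\nu^Tz)^2\le\nu^T\Sigma'\nu$, and hence $\nu^TD\nu\ge-t$. Since $\operatorname{tr}D=0$, we have $\nu^TD\nu\le-\|D\|\,|\nu|^2/(2d)$ on one of a fixed finite family of open cones. The smallest $t$ among the sample points in each cone is $O_P(n^{-1/\beta})$, and it is $0$ when $\beta=0$. ∎

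## 3 The Boundary TCA

The method starts from $\widehat R$ and the empirical margins. It repeatedly measures the displacement between the fitted and true boundaries and converts it into a correction of the fit.

### 3.1 What the Boundary Determines

For $D\in\mathcal D$ and univariate functions $\delta_j$, write $\delta(z)=(\delta_j(z_j))_{j\le d}$ and
$$L(D,\delta)(z)=\nu^TD\nu-2\nu^T\delta(z).$$
If $z$ is bounded, $\|D\|\le\eta$ and $|\delta_j(z_j)|\le\eta$ with $\eta$ small, then
$$1-(z+\delta(z))^T(\Sigma+D)^{-1}(z+\delta(z))=t(z)+L(D,\delta)(z)+O(\eta^2).\tag{3.1}$$

**Lemma 3.1.** *Let $\Sigma\ne I$ and let the $\delta_j$ be smooth on $(-1,1)$. If $L(D,\delta)=0$ on $\mathcal S\cap(-1,1)^d$, then $D=0$ and $\delta=0$.*

*Proof.* For $j\ne k$ write $\Sigma_{jk}=\cos\alpha_{jk}$ with $\alpha=\alpha_{jk}\in(0,\pi)$. The ellipse $\mathcal C_{jk}=\{z\in\mathcal S:\nu_i=0\text{ for }i\ne j,k\}$ has the parametrization
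$$z_j=\cos\phi,\quad z_k=\cos(\phi-\alpha),\quad \nu_j=-\frac{\sin(\phi-\alpha)}{\sin\alpha},\quad \nu_k=\frac{\sin\phi}{\sin\alpha}.$$
The functions $\psi_j(\phi)=\delta_j(\cos\phi)/\sin\phi$ are odd and $2\pi$-periodic. Dividing $L=0$ by $2\nu_j\nu_k$ gives
$$D_{jk}=\sin\alpha\,\{\psi_j(\phi)-\psi_k(\phi-\alpha)\}.$$
Hence $\psi_j$ extends continuously across $\pi\mathbb Z$. Integrating over a period gives $D_{jk}=0$.

Now $\psi_j(\phi)=\psi_k(\phi-\alpha_{jk})$ for all $j\neq k$. So $M=\max|\psi_j|$ does not depend on $j$, and $|\psi_j|$ is symmetric about both $\alpha_{jk}$ and $\pi-\alpha_{jk}$.

Choose distinct $j,k,l$ with $\Sigma_{lj}\ne0$. Along $\mathcal C_{jk}$, each $e_i$ with $i\ne j,k$ is tangent to $\mathcal S$. Differentiating $\nu^T\delta=0$ in that direction gives $(\Sigma^{-1}\delta)_i=0$. Thus $\delta(z)$ lies in the plane of $\mathcal C_{jk}$ and is tangent to $\mathcal S$. Comparing $j$th coordinates shows that $\delta(z)=-\psi_j(\phi)\,dz/d\phi$.

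On $\mathcal C_{jk}$ we have $z_l=p\cos(\phi-\phi_0)$ for some $p\ge0$ and $\phi_0$. Taking $\phi=0$ shows $p\ge|\Sigma_{lj}|$. Also $p<1$, because $|z_l|=1$ on $\mathcal S$ only where $\nu=\pm e_l$. Therefore
$$|\delta_l(u)|\le M\sqrt{p^2-u^2}\le pM\sqrt{1-u^2}\qquad(|u|\le p).$$
So $|\psi_l|\le pM$ between the distinct points $\alpha_{lj}$ and $\pi-\alpha_{lj}$. Repeated reflection in these points extends the bound to the whole line, and $M=0$. ∎

**Theorem 3.1.** *Let $\Sigma_*\in\mathcal R_d^+$ have no isolated variable, and let $J_0\subset(-1,1)$ be compact. There are a neighborhood $\mathcal U$ of $\Sigma_*$, compact intervals $J_1,J\subset(-1,1)$ with $J_0\subset J_1\subset\operatorname{int}J$, and smooth functions $h_0(\Sigma,z)\in\mathcal D$, $h_j(\Sigma,u,z)$ and $m_j(\Sigma,z)$ with the following properties.*

*(a) The functions $h_0,h_j$ vanish unless $z\in J_1^d$. Each $m_j$ is supported in a compact set of regular points of $(-1,1)^d$ with $z_k\in J_1$ for all $k\ne j$.*

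*(b) For $\Sigma\in\mathcal U$, $D\in\mathcal D$, $\delta\in L^2(J)^d$ and $\Delta=L(D,\delta)$,*
$$D=\int h_0\Delta\,d\sigma,\qquad \delta_j(u)=[m_j\Delta]_j(u)+\int h_j(u,\cdot)\Delta\,d\sigma\quad\text{for a.e. }u\in J.\tag{3.2}$$

*Proof.* **Step 1: slices.** For $|u|<1$, the slice $\mathcal S\cap\{z_j=u\}$ is a connected ellipsoid of dimension $d-2$. For small $a_0$, the caps $\mathcal S\cap\{\pm z_k\ge1-a_0\}$, $k\ne j$, are small and disjoint, while any slice meeting one of them has diameter bounded below. So no slice is covered by these caps.

If $\nu_l$ vanishes on an open piece of a slice, it vanishes on the hyperplane $\{z_j=u\}$. This forces $l=j$ and makes variable $j$ isolated. Hence every slice contains a regular point with $|z_k|<1-a_0$ for all $k\ne j$.

Given any compact interval $J\subset(-1,1)$, take a finite sum $\chi_j$ of nonnegative bumps around such points, with $[\chi_j]_j>0$ near $J$. Let $m_j$ be $\chi_j\nu_j$ times a smooth function of $z_j$, chosen so that $-2[m_j\nu_j]_j=1$ on $J$. By (F),
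$$[m_j\Delta]_j(u)=\delta_j(u)+\sum_{k\ne j}\int K_{jk}(u,v)\delta_k(v)\,dv+\operatorname{tr}\{B_j(u)D\}\qquad(u\in J),\tag{3.3}$$
where $K_{jk}$ and $B_j$ are smooth and $K_{jk}(u,v)=0$ for $|v|\ge1-a_0$. The same bumps work for $\Sigma$ near $\Sigma_*$.

**Step 2: injectivity.** Take $\Sigma=\Sigma_*$. For $a\le a_0$, let $\mathcal N_a$ consist of the pairs $(D,\delta)$ with $\delta_j\in L^2(-1+a,1-a)$ and $L(D,\delta)=0$ a.e. on $\mathcal S\cap(-1+a,1-a)^d$.

By (3.3), $\mathcal N_a$ is finite dimensional and its elements are smooth. Each element is determined by $D$ and the restriction of $\delta$ to $(-1+a_0,1-a_0)$. So the $\mathcal N_a$ form a family of subspaces of $\mathcal N_{a_0}$ that decreases as $a\downarrow0$. A common element extends to $(-1,1)$ and vanishes by Lemma 3.1. Hence $\mathcal N_a=0$ for all small $a$. Fix such an $a$ with $J_1=[-1+a,1-a]\supset J_0$, and take $J$ slightly larger.

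**Step 3: inversion.** On $\mathcal D\times L^2(J)^d$, call an operator *smoothing* if it has a smooth kernel and uses $\delta$ only on $J_1$. Put $A_0\Delta=(0,[m_1\Delta]_1,\dots,[m_d\Delta]_d)$. By (3.3), $A_0L$ is the identity plus a smoothing operator. Its kernel and cokernel therefore have the same finite dimension $p$.

If $y$ lies in this kernel and $Ly=0$ on $\mathcal S\cap J_1^d$, then $y=0$ by Step 2 and (3.3). So there are smooth $\phi_1,\dots,\phi_p$ supported in $J_1^d$ such that $y\mapsto(\int\phi_i\,Ly\,d\sigma)_i$ is injective on the kernel. Choose smooth $y_1,\dots,y_p$ spanning a complement of the range, and set
$$A\Delta=A_0\Delta+\sum_iy_i\int\phi_i\Delta\,d\sigma.$$
Then $AL=I+K$ is injective, with $K$ smoothing. It is therefore invertible at $\Sigma_*$, and hence nearby. Its inverse is $I+K'$, where $K'=-K+K(I+K)^{-1}K$ is smoothing and smooth in $\Sigma$. Thus
$$(D,\delta)=A_0\Delta+(A-A_0)\Delta+K'A\Delta .$$
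Since $\int K'(u,v)[m_j\Delta]_j(v)\,dv=\int K'(u,z_j)m_j\Delta\,d\sigma$, this has the form (3.2) with the stated supports. ∎

### 3.2 Methods

Fix $0\le\beta<2$ and a compact set $\mathcal K\subset\mathcal R_d^+$ of matrices without isolated variables. In the analysis, functions of $x$ are regarded as functions of $z=f(x)$. With $C_0$ a large constant, put
$$\eta_0=C_0\sqrt{\log n/n},\qquad \ell=N^{-1}\log^{20}n,\qquad n'=\lfloor n/\log^3n\rfloor.$$
Note that $\eta_0^2\le\ell=o(1)$.

#### 3.2.1 The Initial Fit

From the first half of the sample, compute $\widehat R$, the empirical distribution functions $\widehat F_j$, and $\widehat z_j=H^{-1}(\widehat F_j(x_j))$. Cover $\mathcal K$ by finitely many neighborhoods from Theorem 3.1, and select one containing the $\eta_0$-ball around $\widehat R$.

Fix a compact interval $J_2$ with $J_1\subset\operatorname{int}J_2$ and $J_2\subset\operatorname{int}J$. The *cells* of variable $j$ are the sets $I=\{i\ell\le\widehat F_j<(i+1)\ell\}$ for which $u_I=H^{-1}(i\ell)$ lies in $J_2$. For $\Sigma\in\mathcal K$, the following hold with probability at least $1-n^{-2}$.

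**(E1)** We have $\|\widehat R-\Sigma\|\le\eta_0$, and $|\widehat z_j-z_j|\le\eta_0$ whenever $z_j$ or $\widehat z_j$ lies in $J$.

**(E2)** The cells cover a fixed neighborhood of $J_1$. Each is an interval $I\subset J$ of length $(1+o(1))\ell/H'(u_I)$, lying within $o(1)$ of $u_I$. On each cell, $\widehat z_j-z_j$ oscillates by at most $C_1\eta_0\sqrt\ell$, where $C_1\ge1$ is a constant.

Indeed, (E1) follows from Hoeffding's inequality for U-statistics and the Dvoretzky–Kiefer–Wolfowitz inequality. Bernstein's inequality and a union bound show that the increments of $\widehat F_j-H$ over intervals of probability at most $2\ell$ are $O(\eta_0\sqrt\ell)=o(\ell)$. Together with $\widehat z_j-z_j=(\widehat F_j-H)/H'+O(\eta_0^2)$, this gives (E2).

#### 3.2.2 The Boundary Statistic

A *fit at level $\eta$* is a pair $\Sigma'=\Sigma+D$, $f_j'=z_j+\delta_j(z_j)$, with $D\in\mathcal D$, $\|D\|\le\eta$, and $|\delta_j|\le\eta$ on all cells. The fitted depth $\widehat t(x)=1-f'(x)^T\Sigma'^{-1}f'(x)$ is observable.

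With $\Delta=L(D,\delta)$, we need to estimate $\int g\Delta\,d\sigma$ for two kinds of weight:

- an entry of $h_0$, or a function $h_j(u_I,\cdot)$, for which we put $\mu=1$;
- a function $1_I(z_j)m_j$, for which we put $\mu=\ell$.

Taking the neighborhoods $\mathcal U$ small and using a fixed partition of unity near $\mathcal S$, split each weight into boundedly many pieces. Each piece has an index $k$ such that $\nu_k$ has constant sign and is bounded away from zero near its support. For the second kind we take $k\ne j$, which is possible because the support is regular. We treat the pieces separately and describe the case $\nu_k>0$. The other case is its mirror image.

Let $b(z)=2\nu_k/H'(z_k)$ and $B=\eta\log^2n$, and define
$$G(x)=g\,b^{-\beta}\,\{\widehat t(x)-\beta\eta b\}\,1\{|\widehat t(x)|\le B\}.$$
Here the smooth factors are evaluated at $(\widehat R,\widehat z)$. The cell indicator is observed exactly.

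Draw a Poisson number, with mean $1/\eta$, of fresh *auxiliary* observations. Put $x^{(0)}=x$. For $p\ge1$, obtain $x^{(p)}$ by replacing $x_k$ with the $p$th nearest auxiliary value of variable $k$ below it. If there is no such value, set $G(x^{(p)})=0$. With $c_\beta=\Gamma(\beta+d/2)/\Gamma(d/2)$, let
$$Y(x)=\frac1{c_\beta\eta^\beta}\sum_{p\ge0}(-1)^p\binom\beta p\,G(x^{(p)}).\tag{3.4}$$
The statistic $T(g)$ is the average of $Y$ over $n'$ further fresh observations. The coefficients in (3.4) are those of the classical Grünwald–Letnikov fractional difference, and they are absolutely summable.

#### 3.2.3 The Algorithm

Let $\overline T(g)$ be the median of $\lceil C\log n\rceil$ independent copies of $T(g)$, with $C$ large. All weights in a round share the same observations. Start with $(\Sigma',f')=(\widehat R,\widehat z)$ and $\eta=\eta_0$. While $\eta\ge4C_1\eta_0\sqrt\ell$, compute all statistics from the current fit and fresh data, and update
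$$\Sigma'\leftarrow\Sigma'-\overline T(h_0),\qquad f_j'\leftarrow f_j'-\frac{H'(u_I)}{\ell}\overline T(1_Im_j)-\overline T(h_j(u_I,\cdot))\ \text{ on each cell } I,\qquad \eta\leftarrow\eta/2.$$
Then update $\Sigma'$ once more, and call the result $(\widetilde\Sigma,\widetilde f)$. If a step is undefined, the data run out, or $\|\widetilde\Sigma-\widehat R\|>2\eta_0$, return the initial fit instead. Let $\widetilde\theta_1$ be the leading eigenvector of $\widetilde\Sigma$.

The matrix $\widetilde\Sigma$ uses the data only through their ranks. Because of the final safeguard, its error is $O_P(\sqrt{\log n/n})$ under every transelliptical distribution.

## 4 Theoretical Properties

### 4.1 Rank-based Correlation Matrix Estimation

**Lemma 4.1.** *Condition on an initial fit satisfying (E1) and (E2) and on a fit at level $\eta\in[\eta_0\sqrt\ell,\eta_0]$. Then*
$$\Big\{\mathbb E\Big(T(g)-\int g\Delta\,d\sigma\Big)^2\Big\}^{1/2}\le C\mu\eta\log^8n\,\big\{(n'\mu\eta^\beta)^{-1/2}+\eta^{1/2}\big\}.$$

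*Proof.* **Localization.** Write $z\ominus v$ for the point obtained from $z$ by lowering $H(z_k)$ by $v$. Where $G\ne0$, (3.1) gives $|t|\le2B$, and $t$ decreases in $z_k$ at a rate bounded below.

Hence $Y(x)\neq0$ only if $z=w\ominus v$ with $0\le v\le CB$ and $w\in\mathcal W$. Here $\mathcal W\subset\mathcal S$ is a small fixed neighborhood of the support of the smooth factor, intersected with $\{w_j\in I\}$ for weights of the second kind. Moreover $|Y|\le CB\eta^{-\beta}$, and $Y$ uses only auxiliary values within $CB$ of $z_k$. By (F), for every interval $V$,
$$\sigma(\mathcal W\cap\{w_k\in V\})\le C\mu|V|.\tag{4.1}$$

We have $t(w\ominus v)=b(w)v+O(v^2)$. For $\beta>0$, the density of $t(Z)$ is $c_\beta t^{\beta-1}(1+O(t))/\Gamma(\beta)$. A change of variables shows that on this layer $(w,v)$ has the law
$$c_\beta\,b(w)^\beta\,\frac{v^{\beta-1}}{\Gamma(\beta)}\,(1+O(v))\,dv\,\sigma(dw).\tag{4.2}$$
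For $\beta=0$ the same holds with $v^{\beta-1}dv/\Gamma(\beta)$ read as the unit mass at $0$.

**Mean.** On the scale $H$, the auxiliary values form a Poisson process of rate $1/\eta$. So within the layer $z^{(p)}=z\ominus\zeta_p$, where $\zeta_p$ is a Gamma variable with shape $p$ and scale $\eta$. For $s>0$,
$$s^{-\beta}\sum_{p\ge0}(-1)^p\binom\beta p(1+\eta s)^{-p}=\eta^\beta(1+\eta s)^{-\beta}.$$
By uniqueness of Laplace transforms, the convolution of $v^{\beta-1}dv/\Gamma(\beta)$ with the signed mixture of the laws of the $\zeta_p$ is exactly $\eta^\beta$ times the law of $\zeta_\beta$. Bounding the contribution of the $O(v)$ term in (4.2) in absolute value, we obtain
$$\mathbb EY=\int_{\mathcal W} b(w)^\beta\,\mathbb E\,G(w\ominus\zeta_\beta)\,\sigma(dw)+O\big(\mu B^2(B/\eta)^\beta\big).$$

Write $\zeta=\zeta_\beta$. The event $\zeta>\eta\log^{3/2}n$ contributes less than any power of $1/n$. Off this event the cutoff in $G$ is inactive, and (3.1) and (E1) give
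$$b(w)^\beta G(w\ominus\zeta)=g(w)\Big\{\Delta(w)+b(w)(\zeta-\beta\eta)-2\nu_k(w)\big[\delta_k((w\ominus\zeta)_k)-\delta_k(w_k)\big]\Big\}+O(B^2+B\eta_0).$$
The second term in braces has mean zero. For the third, (F) shows that the image of $g\nu_k\,d\sigma$ under $H(w_k)$ has a compactly supported density with Lipschitz constant $C\mu$. Moving the shift from $\delta_k$ to this density bounds the integral of that term by $C\mu\zeta\eta$. Altogether,
$$\Big|\mathbb EY-\int g\Delta\,d\sigma\Big|\le C\mu\eta\eta_0\log^8n\le C\mu\eta^{3/2}\log^8n,$$
where the last step uses $\eta\ge\eta_0^2$.

**Variance.** By (4.1) and (4.2), $\mathbb EY^2\le CB^2\eta^{-2\beta}\mu B^\beta$. Given two test observations, their values $Y_1,Y_2$ are independent unless their $k$th coordinates are within $CB$. The two conditional means are independent of each other. Using (4.1) again,
$$|\operatorname{Cov}(Y_1,Y_2)|\le CB^2\eta^{-2\beta}(\mu B^\beta)^2B .$$
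Therefore $\operatorname{Var}T\le C\eta^2\log^{14}n\,\{\mu/(n'\eta^\beta)+\mu^2\eta\}$. ∎

**Theorem 4.1.** *Let $0\le\beta<2$, let $\mathcal K\subset\mathcal R_d^+$ be a compact set of matrices without isolated variables, and let $J_0\subset(-1,1)$ be compact. For large $n$, all $\Sigma\in\mathcal K$ and all $f$, with probability at least $1-1/n$,*
$$\|\widetilde\Sigma-\Sigma\|\le r_n\log^{24}n,\qquad \max_j\sup_{f_j(x)\in J_0}|\widetilde f_j(x)-f_j(x)|\le n^{-2/(2+\beta)}\log^{11}n.$$

*Proof.* There are $O(\log n)$ rounds, and throughout $\eta\ge\eta_0\sqrt\ell\ge\epsilon\log^{10}n$. Thus $1/\eta=o(n')$, and with overwhelming probability the algorithm needs only $O(n'\log^2n)=o(n)$ fresh observations.

By the Chebyshev and Hoeffding inequalities, each median is within twice the bound of Lemma 4.1 with conditional probability at least $1-n^{-4}$. There are $O(n)$ weights per round. Assume (E1), (E2) and all these bounds.

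The initial fit is at level $\eta_0$. Suppose the current fit is at level $\eta$. Since $n'\ell\eta^\beta\ge\frac12\log^{17}n$, every median has error $o(\mu\eta)$. By (3.2), $\overline T(h_0)=D+o(\eta)$.

Next average the second identity in (3.2) over a cell $I$. By (E2) and $|\Delta|\le C\eta$, the constant subtracted on $I$ equals the average of $\delta_j$ over $I$ up to $o(\eta)$. Subtracting constants does not change the oscillation of $\delta_j$ on a cell. So after the update,
$$|\delta_j|\le C_1\eta_0\sqrt\ell+o(\eta)\le\eta/2,$$
and the new fit is at level $\eta/2$.

The loop stops at $\eta\asymp\eta_0\sqrt\ell\asymp\epsilon\log^{21/2}n$, which proves the bound for $\widetilde f$. By Lemma 4.1 with $\mu=1$, the last update leaves an error of at most
$$C\epsilon\log^{37/2}n\,\big\{N^{-1/2}\log^{3/2}n+\epsilon^{1/2}\log^{21/4}n\big\}.$$
By (2.1) this is at most $r_n\log^{24}n=o(\eta_0)$. In particular, the safeguard is not triggered. ∎

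### 4.2 The Lower Bound

Put $r_n'=r_n$ for $0<\beta<2$, and $r_n'=r_n/\sqrt{\log n}$ for $\beta=0$. Isolated variables are allowed in this subsection. We first treat rank tests, by absorbing most of a change of $\Sigma$ into a data-dependent change of coordinates.

**Lemma 4.2.** *Fix $\Sigma\in\mathcal R_d^+$, and let $\mathbb E_\rho$ refer to $\Sigma_\rho=\Sigma+\rho E_{12}$. Uniformly over small $|\rho|$ and functions $\varphi$ of the columnwise ranks with values in $[0,1]$,*
$$|\mathbb E_\rho\varphi-\mathbb E_0\varphi|\le C|\rho|/r_n'+o(1).$$

*Proof.* **Step 1: inner and outer points.** Let $\omega:[0,\infty)\to[0,1]$ be smooth, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Label each latent observation *inner* with probability $\omega(t/\epsilon)^2$, and *outer* otherwise. Since $t(Z)=1-\xi^2$, the law of the labels does not depend on $\rho$. With probability $1-o(1)$ the number of outer points is of order $N$. Condition on such labels. If $\beta=0$, all points are outer.

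The outer points $z_i$ are i.i.d. and elliptical, with generating variable in $[1/2,1]$. The inner points $y_l$ are i.i.d. with a smooth, compactly supported density $q=q_\rho$. Its one-dimensional marginal densities are bounded, and
$$\int\frac{(\partial_\rho q)^2+|\nabla q|^2}{q}\le C\int_\epsilon^1t^{\beta-3}dt\le C\epsilon^{\beta-2}.\tag{4.3}$$

**Step 2: gaps.** Put $\underline\gamma=n^{-8}$. For outer points and $j=1,2$, let
$$\gamma_{ij}=\min_{i'\ne i}|z_{ij}-z_{i'j}|,\qquad \gamma_i=\max(\gamma_{i1}+\gamma_{i2},\underline\gamma).$$
We claim that, for every $\kappa\in(0,1/2]$ and $s\le1$,
$$\mathbb P(\gamma_{i1}+\gamma_{i2}\le s)\le CN^2s^2+C_\kappa Ns^{2-\kappa}.\tag{4.4}$$
The first term covers two different neighbors, because the coordinates have bounded densities when $d\ge3$.

For a single neighbor, note that the density of $(z_{i1},z_{i2})$ is a mixture of linear images of a multiple of $(1-|x|^2)_+^{(d-4)/2}$. It is therefore bounded in $L^p$ for each $p<2$. By Young's inequality, the difference of two independent copies has a density bounded in each $L^p$ with $p<\infty$. Hölder's inequality gives the second term.

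Choose $\kappa$ so small that $\underline\gamma^{-\kappa}\le N$, and let $\mathcal E=\{\min_i(\gamma_{i1}+\gamma_{i2})\le2\underline\gamma\}$. Integrating (4.4) and taking a union bound give
$$\mathbb E\gamma_i^{-1}\le CN,\qquad \mathbb E\gamma_i^{-2}\le CN^2\log n,\qquad \mathbb P(\mathcal E)\le Cn^3\underline\gamma^{3/2}=o(\underline\gamma).\tag{4.5}$$

**Step 3: a velocity field.** Write $\nu_{ij}=(\Sigma_\rho^{-1}z_i)_j$ and $\pi_i=\gamma_{i1}/\gamma_i$. Define
$$v_1(u)=\sum_i\frac{\nu_{i2}}{\gamma_i}(\gamma_{i1}-|u-z_{i1}|)_+,\qquad v_2(u)=\sum_i\frac{\nu_{i1}}{\gamma_i}(\gamma_{i2}-|u-z_{i2}|)_+ .$$
At most two terms of each sum are nonzero at any $u$. Hence
$$|v_j|\le C,\qquad |v_j'|\le C/\underline\gamma,\qquad \int (v_j')^2\le C\sum_i\gamma_i^{-1}.\tag{4.6}$$

Let $V$ be the vector field on samples that moves $z_i$ with velocity $(\pi_i\nu_{i2},(1-\pi_i)\nu_{i1},0,\dots,0)$, and moves an inner point $y$ with velocity $v(y)=(v_1(y_1),v_2(y_2),0,\dots,0)$. When $\gamma_{i1}+\gamma_{i2}\ge\underline\gamma$ for all $i$, the velocity of $z_i$ equals $v(z_i)$. All points then follow the same coordinatewise field.

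**Step 4: the remaining score.** The linear flow $dz/d\rho=\nu_1e_2$ carries an elliptical law with matrix $\Sigma_0$ to the one with matrix $\Sigma_\rho$ and the same generating variable. This is the mechanism behind Plackett's identity [13].

The field $R_i=\nu_{i2}\partial_{z_{i1}}-\nu_{i1}\partial_{z_{i2}}$ generates a plane rotation of $\Sigma_\rho^{-1/2}z_i$, so it preserves the law of the sample. On $z_i$, the field $V$ equals $\nu_{i1}\partial_{z_{i2}}+\pi_iR_i$.

Let $\Psi$ be bounded and measurable, uniformly Lipschitz in the first two columns of the sample, and differentiable in them off a finite union of hyperplanes. These columns have a joint density. Integrating by parts along each $R_i$ and in each $y_l$ gives, for a.e. $\rho$,
$$\frac d{d\rho}\mathbb E_\rho\Psi=\mathbb E_\rho[V\Psi]+\mathbb E_\rho[S\Psi],\qquad S=\sum_iR_i\pi_i+\sum_l\frac{\partial_\rho q+\operatorname{div}(qv)}{q}(y_l).\tag{4.7}$$

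The $R_i$ generate a measure-preserving action of a torus, and the $\pi_i$ are Lipschitz. Parseval's identity on that torus gives the familiar variance formula for a divergence (compare [12]):
$$\mathbb E\Big(\sum_iR_i\pi_i\Big)^2=\sum_{i,i'}\mathbb E[(R_{i'}\pi_i)(R_i\pi_{i'})]\le\sum_{i,i'}\mathbb E(R_{i'}\pi_i)^2\le C\sum_i\mathbb E\gamma_i^{-2}.$$
For the last step, note that almost everywhere $\pi_i$ depends locally on at most three points and has gradient $O(1/\gamma_i)$.

Given the outer points, the inner terms of $S$ are independent and centered. By (4.3) and (4.6), each has second moment at most $C(\epsilon^{\beta-2}+\sum_i\gamma_i^{-1})$. From (4.5) and (2.1),
$$\mathbb E_\rho S^2\le C(N^3\log n+n\epsilon^{\beta-2}+nN^2)\le C/r_n'^2 .$$
Here we used that $N\log n\le n$ when $\beta>0$.

**Step 5: conclusion.** Let $\gamma_*$ be the smallest gap among all $n$ points in either of the first two columns. For $a>0$ put
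$$\Lambda=\omega\big(\min_i(\gamma_{i1}+\gamma_{i2})/\underline\gamma\big),\qquad \Psi=\varphi\,\Lambda\,\omega(\gamma_*/a).$$
Where $\gamma_*>0$, the function $\varphi$ is locally constant in the first two columns. So (4.7) applies, and $\varphi$ contributes nothing to $V\Psi$.

The velocities are bounded, so $|V\Lambda|\le C1_{\mathcal E}/\underline\gamma$. Where $\Lambda>0$, all points follow $v$, so $|V\gamma_*|\le C\gamma_*/\underline\gamma$. Therefore
$$|V\Psi|\le C\underline\gamma^{-1}\big(1_{\mathcal E}+1\{\gamma_*\le2a\}\big).$$
Integrate (4.7) in $\rho$ and let $a\downarrow0$. By (4.5), $|\mathbb E_\rho[\varphi\Lambda]-\mathbb E_0[\varphi\Lambda]|\le C|\rho|/r_n'$. Since $\Lambda=1$ off $\mathcal E$, the lemma follows. ∎

**Theorem 4.2.** *Let $0\le\beta<2$, $\Sigma\in\mathcal R_d^+$ and $j\ne k$. There is $c>0$ such that the following holds for large $n$, with $\Sigma'=\Sigma+cr_n'E_{jk}$. For every test $\varphi:\mathbb R^{n\times d}\to[0,1]$ there is an $f$ with*
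$$\mathbb E_{\Sigma',f}\varphi-\mathbb E_{\Sigma,f}\varphi\le1/2.$$
*Consequently, for some $f$ and one of these two matrices, any given estimator has error at least $cr_n'/2$ with probability at least $1/4$.*

*Proof.* By Lemma 4.2, for small $c$ the difference is at most $1/4$ for every rank test. We reduce to rank tests by Ramsey's theorem, a device used for decision trees in [11]. The theorem states that every finite coloring of the subsets of $\mathbb N$ of a given finite size is constant on the subsets of some infinite set.

Fix $n$ and $\alpha=1/24$. Cut $[-1,1]$ into $Q$ equal bins, with $Q$ so large that, under both hypotheses, no two entries of any latent column share a bin with probability at least $1-\alpha$.

Given a set $A\subset\mathbb N$ of size $nd$, split it into $d$ consecutive blocks of size $n$. For a rank matrix $\mathbf r$, form the array whose $j$th column is the $j$th block arranged according to $\mathbf r$. Add independent uniform variables on $[0,1/2]$ to its entries. Let $\bar\varphi(A,\mathbf r)$ be the mean of $\varphi$ on this array.

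Color $A$ by the function $\bar\varphi(A,\cdot)$ rounded to multiples of $\alpha$. Ramsey's theorem gives integers
$$b_{11}<\dots<b_{1Q}<b_{21}<\dots<b_{dQ}$$
all of whose subsets of size $nd$ have the same color $\varphi^*$. This color is a rank test.

Now choose $f$ at random. On bin $i$ put $f_j^{-1}(z)=b_{ji}+W_{ji}+az$, with independent $W_{ji}$ uniform on $[0,1/2]$. Interpolate linearly within distance $a$ of the bin ends, and extend to an increasing homeomorphism.

Given a latent sample with no shared bins, the law of the observed array converges in total variation, as $a\downarrow0$, to that of one of the arrays above. So for small $a$ the mean of $\varphi$ is within $3\alpha$ of the mean of $\varphi^*$ under each hypothesis. The difference averaged over $f$ is at most $1/4+6\alpha=1/2$, and some $f$ does no worse than the average.

For the last assertion, use the test that selects the matrix nearer to the estimate. ∎

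**Remark 4.1.** The threshold $\beta=2$ is sharp. For $\beta\ge2$, carry out Step 1 of Lemma 4.2 with $\epsilon=1/n$. With probability tending to one there are no outer points. The first inequality in (4.3) bounds the Fisher information by $C$ if $\beta>2$, and by $C\log n$ if $\beta=2$. So the exponent $1/2$ cannot be improved there, even with $f$ known.

### 4.3 The Leading Eigenvector

**Theorem 4.3.** *Let $\beta$ and $\mathcal K$ be as in Theorem 4.1. Suppose that $\mathcal K$ has nonempty interior in $\mathcal R_d^+$ and that $\lambda_1>\lambda_2$ on $\mathcal K$. For some $c>0$ and all large $n$,*
$$\inf_{\Sigma\in\mathcal K,\,f}\mathbb P_{\Sigma,f}\Big(|\sin\angle(\widetilde\theta_1,\theta_1)|\le\frac{2r_n\log^{24}n}{\lambda_1-\lambda_2}\Big)\ge1-\frac1n,$$
$$\inf_{\check\theta}\ \sup_{\Sigma\in\mathcal K,\,f}\mathbb P_{\Sigma,f}\big(|\sin\angle(\check\theta,\theta_1)|\ge cr_n'\big)\ge\frac14,$$
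*where $\check\theta$ ranges over all estimators.*

*Proof.* The first bound follows from Theorem 4.1 and the Davis–Kahan inequality $|\sin\angle(\widetilde\theta_1,\theta_1)|\le2\|\widetilde\Sigma-\Sigma\|/(\lambda_1-\lambda_2)$, in the form given in [17].

For the second, take an interior point $\Sigma$. The derivative of $\theta_1$ in a direction $E$ vanishes only if $E\theta_1$ is a multiple of $\theta_1$. Choose distinct $j,k,l$ with $\theta_{1j}\ne0$. The vectors $E_{jk}\theta_1$ and $E_{jl}\theta_1$ are linearly independent, so the derivative is nonzero in at least one of these directions. In that direction, the two matrices in Theorem 4.2 have leading eigenvectors at an angle of order $r_n'$. Apply that theorem to the test that selects the nearer eigenvector. ∎

For $\beta>0$, the same derivative calculation and Proposition 2.1(i) show that the leading eigenvector of $\widehat R$ converges at exactly the rate $n^{-1/2}$.

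**Corollary 4.1 (Feature Selection).** *In the setting of Theorem 4.3, suppose $\theta_1$ has $s$ nonzero entries, each larger in absolute value than $4\sqrt2\,r_n\log^{24}n/(\lambda_1-\lambda_2)$. With probability at least $1-1/n$, the $s$ largest entries of $|\widetilde\theta_1|$ identify the support of $\theta_1$.*

*Proof.* For a suitable sign, $\|\widetilde\theta_1\pm\theta_1\|_\infty\le\sqrt2\,|\sin\angle(\widetilde\theta_1,\theta_1)|$. By Theorem 4.3 this is less than half the smallest nonzero $|\theta_{1j}|$. ∎

## 5 Discussion

Theorems 4.1–4.3 determine the minimax exponent for every $0\le\beta<2$. It comes from the balance in (2.1). A range of one variable of width $1/N$ contains about one observation within $\epsilon$ of the boundary, and across that range the empirical distribution function fluctuates by about $\epsilon$. The sample therefore behaves like $N$ measurements of the boundary, each of accuracy $\epsilon$.

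The results have four limitations. The dimension is fixed, and the dependence of the constants on $d$ is not tracked. The estimator uses the value of $\beta$. The upper bound excludes isolated variables, for which $\nu_j$ vanishes on the whole slice $z_j=0$; the lower bound does not. Finally, the logarithmic factors are large and have not been optimized, so the algorithm establishes what is attainable and we make no claim about its performance at practical sample sizes.
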